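# THE OPTIMAL TRADE-OFF BETWEEN MINI-BATCHES AND EPOCHS FOR SUMS OF LOW-DIMENSIONAL CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a known convex function plus the mean of $p$ unknown convex Lipschitz terms over a known convex set. Each term depends on $d$ given linear forms with bounded range. Only evaluations of the terms are counted, and a mini-batch may evaluate them at different points. For every fixed $d\ge3$ we determine when $T$ mini-batches and $E\ge1$ epochs suffice for accuracy $\varepsilon$, uniformly in $p$ and in the number of variables. Up to powers of $\log(1/\varepsilon)$, the necessary and sufficient condition is $TE^{2/(d-2)}\ge Q$. Here $Q=\varepsilon^{-1/2}$ for nonsmooth terms and $Q=\varepsilon^{-1/(r+1)}$ for terms of smoothness order $r$; an explicit value is also given for strongly convex terms. One deterministic first-order algorithm attains the whole curve. The lower bound holds for randomized methods that use derivatives of all orders.

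**Keywords.** Finite-sum minimization; Mini-batch methods; Oracle complexity; Partial separability.

**2020 Mathematics Subject Classification.** 90C06, 90C25, 90C60.

## 1. INTRODUCTION

A mini-batch method has two costs. The number of mini-batches measures its sequential time, and the number of epochs measures its total work. Jahn [1] proposes to exploit the structure of the Hessian in order to work with few large mini-batches. His quasi-Newton matrices consist of an unknown diagonal part and a prescribed part with equal entries. In his tests, the same five or ten outer iterations serve for one million and for 200 million variables. His convergence theorems, however, assume that these matrices approach the Hessian or that the generated directions satisfy certain inequalities. They do not say how far such a structure can reduce the two costs.

This paper answers that question for convex problems, with cost measured in evaluations. We replace the prescribed part by an arbitrary known convex function, and the diagonal part by a mean of unknown convex Lipschitz terms in $d$ bounded variables each. For fixed $d\ge3$, accuracy $\varepsilon$ can be guaranteed for problems of every size with $T$ mini-batches and $E\ge 1$ epochs if and only if

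$$T\,E^{2/(d-2)}\ \ge\ Q,$$

up to constants and powers of $\log(1/\varepsilon)$. The number $Q$ is defined in (2.2). For $d\le2$, both costs can be made polylogarithmic.

With $p$ terms and mini-batches of size $b$, our method needs about

$$1+\frac pb+Q^{1-2/d}\Big(\frac pb\Big)^{2/d}$$

mini-batches. Thus the speed-up is linear up to $b=p/Q$. Beyond this size, the best possible speed-up grows only like $b^{2/d}$. Table 1 shows the case $b=p$.

| terms | standard methods | optimal order | $d=3$ |
|---|---|---|---|
| Lipschitz | $\varepsilon^{-1}$ | $\varepsilon^{-(d-2)/(2d)}$ | $\varepsilon^{-1/6}$ |
| Lipschitz gradient | $\varepsilon^{-1/2}$ | $\varepsilon^{-(d-2)/(3d)}$ | $\varepsilon^{-1/9}$ |
| condition number $\kappa$, with $\varepsilon\le\kappa^{-3/2}$ | $\kappa^{1/2}$ | $\kappa^{(d-2)/(2d)}$ | $\kappa^{1/6}$ |

TABLE 1. Number of batches of size $p$, uniformly in the problem size and up to powers of $\log(1/\varepsilon)$.

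The standard bounds in Table 1 come from primal-dual splitting [2], with proximal steps computed by cutting planes, and from accelerated composite gradient methods [3]. They are the best published bounds known to us that do not depend on the problem size.

Sums of low-dimensional terms were studied in the quasi-Newton setting by Griewank and Toint [4]. Recent gradient bounds that use a Hessian pattern were given by Mokhtari and Patitucci [5]. Hochbaum and Shanthikumar [6] treated univariate terms under linear constraints. Our access model is essentially that of Parshakova, Zhang, and Boyd [7], whose bundle method typically reaches modest accuracy in a few tens of iterations.

The closest earlier result is due to Dong, Jiang, Lee, Padmanabhan, and Ye [8]; see also [9]. They show that a nearly linear number of evaluations suffices, but they make these evaluations one after another. The interior point approach discussed in [8] takes about $\sqrt{pd}$ iterations. The lower bounds for parallel convex optimization in [10, 11] hide information in a high-dimensional black box, and so they do not apply to terms of fixed dimension.

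Our proofs borrow several tools. These are the approximation of convex bodies by Dudley [12] and by Bronshteyn and Ivanov [13], barycentric spanners [14], grid coresets [15], and a duality argument in the style of Simons and Zălinescu [16]. The lower bound uses pointer chasing [17], the set systems of Kautz and Singleton [18], and the coset coding of Ozarow and Wyner [19].

Section 2 fixes the model and collects auxiliary results. Section 3 derives the algorithm, and Section 4 analyzes its inner and outer loops. Section 5 constructs the worst-case examples.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. Let $r\ge1$ be real. A function on $\mathbb B$ is *smooth of order $r$* if its derivative of order $\lceil r\rceil-1$ is Hölder continuous in the interior, with exponent $r-\lceil r\rceil+1$ and constant $1$. So $r=1$ means Lipschitz continuity, and $r=2$ means a Lipschitz gradient.

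**Assumption 2.1.** Let $d\ge2$, $r\ge1$, and $\mu\in[0,\frac14]$. Let $X\subset\mathbb R^n$ be nonempty, compact, and convex, and let $h:X\to\mathbb R$ be continuous and convex. For $k\in\{1,\dots,p\}$, let $U_k\in\mathbb R^{d\times n}$ satisfy $\|U_kx\|\le\frac12$ on $X$. Let $\phi_k:\mathbb B\to\mathbb R$ be convex, $1$-Lipschitz, smooth of order $r$, and $\mu$-strongly convex.

The value $\mu=0$ is allowed, and univariate terms are covered by $d=2$. We consider the problem

$$\min_{x\in X} f(x),\qquad f(x):=h(x)+\frac1p\sum_{k=1}^p\phi_k(U_kx).\tag{2.1}$$

**Definition 2.1.** A method knows $X$, $h$, and all $U_k$, and its computations are free. An *evaluation* at $(k,z)$ with $z\in\mathbb B$ returns $\phi_k(z)$ and a subgradient belonging to $\mathbb B$. A *mini-batch* is a finite list of evaluations chosen on the basis of earlier mini-batches; a term may occur in it several times. A method uses at most $E$ *epochs* if it makes at most $Ep$ evaluations. It attains *accuracy* $\varepsilon$ if it returns $x\in X$ with $f(x)-\min_X f\le\varepsilon$.

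For $0<\varepsilon\le\frac14$ we set

$$Q:=\min\big\{\varepsilon^{-1/(r+1)},\,Q_\mu\big\},\qquad Q_\mu:=\begin{cases}(\mu^r\varepsilon^{2-r})^{-1/(r+2)}&\text{if } r\le2,\\ \mu^{-1/r}&\text{if } r\ge2,\end{cases}\tag{2.2}$$

with $Q_0:=\infty$. The notation $\tilde O$ hides a factor $C\log^C(1/\varepsilon)$. All constants depend only on $d$ and $r$.

Consider one term $\phi$. After one evaluation we may assume $\phi(0)=0$. For $w=(z,y)$ and $w'=(z',y')$ in $W:=\mathbb B\times\mathbb B$, define

$$\phi^\circ(y):=\max_{z\in\mathbb B}\big(y^{\mathsf T}z-\phi(z)\big),\qquad \Psi(w):=\phi(z)+\phi^\circ(y),$$

$$G(w):=\Psi(w)-z^{\mathsf T}y,\qquad [w,w']:=z^{\mathsf T}y'+z'^{\mathsf T}y .$$

Since $\phi$ has a subgradient in $\mathbb B$ at every point, we have $\phi^{\circ\circ}=\phi$. Hence

$$\Psi(w)=\max_{w'\in W}\big([w,w']-\Psi(w')\big),\qquad -1\le\Psi\le3,\qquad 0\le G\le4.\tag{2.3}$$

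If $\phi$ has been evaluated at points $z_i$ with subgradients $y_i$, its lower and upper models are

$$\underline\phi(z):=\max_i\big(\phi(z_i)+y_i^{\mathsf T}(z-z_i)\big),\qquad \overline\phi(z):=\min_\pi\Big(\sum_i\pi_i\phi(z_i)+\Big\|z-\sum_i\pi_iz_i\Big\|\Big),$$

where $\pi$ runs through the probability vectors. Both models are convex and $1$-Lipschitz, both are consistent with all answers, and $\underline\phi\le\phi\le\overline\phi$.

An underlined expression, such as $\underline\Psi$, is obtained by replacing $(\phi,\phi^\circ)$ with $(\underline\phi,(\overline\phi)^\circ)$. An overlined expression uses $(\overline\phi,(\underline\phi)^\circ)$. This gives computable lower and upper bounds, which improve with every evaluation and satisfy

$$\overline\Psi(w)=\max_{w'\in W}\big([w,w']-\underline\Psi(w')\big)\le3,\qquad 0\le \overline G\le 4.\tag{2.4}$$

**Remark 2.1.** Suppose that a deterministic procedure is correct for every convex $1$-Lipschitz function on $\mathbb B$. Then its conclusion also holds for $\underline\phi$ and for $\overline\phi$, formed at any later time, because these functions could have produced the same answers. This applies to all minimizations and nets below.

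The next lemma is the classical center of gravity method.

**Lemma 2.1.** *Let $F$ be continuous and convex on a nonempty compact convex set $K\subset\mathbb R^m$, with $\max F-\min F\le M$, and let $0<\tau\le M$. Suppose that for any $w\in K$ we can compute an affine minorant of $F$ whose value at $w$ is at least $F(w)-\tau$. Then $O(m\log(2M/\tau))$ such computations give $w\in K$ and $\ell\in\mathbb R$ with $F(w)\le\ell+\tau$ and $\ell\le\min F+\tau$.*

*Proof.* Work in the affine hull of $K$. At the centroid $w_i$ of the remaining set, compute the minorant $\ell_i$ and discard all $w$ with $\ell_i(w)\ge\ell_i(w_i)$. By Grünbaum's theorem [20], this removes at least the fraction $1/e$ of the volume. Let $w^*$ minimize $F$. After the stated number of steps, some point $w$ of $w^*+\frac\tau M(K-w^*)$ has been discarded. At that step, $\ell_i(w_i)\le F(w)\le\min F+\tau$. Return the $w_i$ with the least value $\ell:=\ell_i(w_i)$. □

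Applied to $z\mapsto\phi(z)-y^{\mathsf T}z$, the lemma gives an evaluated point $z_y$. Then $y'\mapsto y'^{\mathsf T}z_y-\phi(z_y)$ is an affine minorant of $\phi^\circ$ that is nearly exact at $y$. So the lemma also applies to functions containing $\phi^\circ$. In all our uses $M$ and $1/\tau$ are polynomial in $1/\varepsilon$, and one minimization costs $\tilde O(1)$ evaluations.

To *measure* a point $w=(z,y)$ means to evaluate $\phi$ at $z$ and to compute $z_y$ with accuracy $\varepsilon/4$. By Remark 2.1, we have from then on

$$\overline\phi(z)=\phi(z),\qquad(\underline\phi)^\circ(y)\le\phi^\circ(y)+\varepsilon/4.\tag{2.5}$$

**Definition 2.2.** Let $s>0$ and $0<\theta\le1$. A *$\theta$-net of $F$ at level $s$* is a finite set $\mathcal N\subset\{F\le(1+\theta)s\}$ that is empty or affinely spans the space, and that satisfies

$$\{F\le s\}\subset\mathcal N+\theta\operatorname{conv}(\mathcal N-\mathcal N).$$

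**Lemma 2.2.** *In the setting of Lemma 2.1 with $K=\mathbb B$ or $K=W$, such a net can be computed with $O(\log(2+M/(\theta s))+\theta^{-m})$ minimizations. It has $O(\theta^{-m})$ points.*

*Proof.* To *search* a compact convex subset of $K$, apply Lemma 2.1 to it with $\tau\le\theta s/4$. This either finds a point with $F\le(1+\theta/2)s$ or proves that $F>s$ on the subset.

First search $K$, and return $\emptyset$ if no point is found. Otherwise shrink $K$ towards the point found by the factor $\min\{1,\theta s/(2M)\}$. The resulting set lies in $\{F\le(1+\theta)s\}$. Choose a simplex of maximal volume in it, with vertices $w_0,\dots,w_m$ and barycentric coordinates $\lambda_0,\dots,\lambda_m$.

Now search the sets $K\cap\{\pm\lambda_i\ge2\}$. If a point is found, let it replace $w_i$ and repeat. Each replacement at least doubles the volume of the simplex. After logarithmically many replacements, we therefore have $|\lambda_i|<2$ on $\{F\le s\}$ for all $i$.

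Finally, divide $\{|\lambda_1|,\dots,|\lambda_m|\le2\}$ into cells of side at most $\theta/m$ in these coordinates, and search the part of $K$ in each cell. Let $\mathcal N$ consist of the vertices and the points found. Two points of one cell differ by $\sum_{i\ge1}\theta_i(w_i-w_0)$ with $\sum|\theta_i|\le\theta$, which proves the inclusion. □

**Lemma 2.3.** *A square matrix $(N_{ij})$ with nonnegative entries and rank at most $m$ satisfies $\big(\sum_i\sqrt{N_{ii}}\big)^2\le m\sum_{i,j}N_{ij}$.*

*Proof.* Divide every nonzero row by its sum $\rho_i$. The resulting matrix $P$ has spectral radius at most $1$ and at most $m$ nonzero eigenvalues, so $\sum_iP_{ii}\le m$. Apply the Cauchy–Schwarz inequality to $\sum_i\sqrt{\rho_iP_{ii}}$. □

## 3. THE ALGORITHM

Besides $\varepsilon$, the algorithm has one parameter $a\in\mathbb N$, which selects a point on the trade-off curve. We put

$$\Lambda:=\big\lceil(2d+2)\log_2(70/\varepsilon)\big\rceil+1,\qquad\delta:=\frac1{22\Lambda},\qquad A:=28da,\qquad J:=\frac A\delta .$$

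A *state* of a term consists of a point $w^0=(z^0,y^0)\in W$ with $\|z^0\|\le\frac12$ and a number $c^0$, which serves as an upper bound for $\Psi(w^0)$. Its gap and its slack function are

$$\eta:=c^0-(z^0)^{\mathsf T}y^0,\qquad S_0(w):=c^0+\Psi(w)-[w^0,w].$$

We call the state *regular* if

$$c^0\le20,\qquad S_0\ge\frac\eta3+\varepsilon\ \text{ on }W,\qquad\sqrt{\varepsilon G}\le100\Lambda S_0\ \text{ on }W.\tag{3.1}$$

By (2.3), $\min S_0=c^0-\Psi(w^0)=\eta-G(w^0)$. A regular state therefore satisfies $0\le G(w^0)\le\eta$ and $\varepsilon\le S_0\le25$.

With

$$F(z):=\phi(z)-\phi(z^0)-(y^0)^{\mathsf T}(z-z^0),\qquad F^\circ(y):=\phi^\circ(y)+\phi(z^0)-y^{\mathsf T}z^0,$$

and the displacements $u:=z-z^0$ and $v:=y-y^0$, a regular state satisfies

$$S_0=F+F^\circ+\eta,\qquad G=F+F^\circ-u^{\mathsf T}v,\qquad F\ge-\eta,\qquad F^\circ\ge0.\tag{3.2}$$

Smoothness and strong convexity enter the upper bound only through the next result.

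**Proposition 3.1.** *For a regular state, $G\le RS_0$ on $W$, where $R=C\Lambda^2Q$ for a constant $C\ge1$.*

*Proof.* Fix $w=(z,y)$ and put $\sigma:=S_0(w)$. If $\sigma\le Q\varepsilon$, the last condition in (3.1) gives $G(w)\le10^4\Lambda^2Q\sigma$. If $u=0$, then $G(w)\le\sigma$. So let $\sigma>Q\varepsilon$ and $u\neq0$.

By (3.1) and (3.2), $F(z)\le\sigma$, and $F\ge-3\sigma$ on $\mathbb B$. Since $F(z^0)=0$, we have $|F|\le3\sigma$ on the segment from $z^0$ to $z$. Strong convexity at the midpoint gives $\mu\|u\|^2\le28\sigma$.

Let $\lambda:=\min\{\frac14,\sigma^{1/r}/\|u\|\}$. For $|t|\le1$, the point $z^0+t\lambda u$ lies in the interior of $\mathbb B$. By Taylor's theorem, $F(z^0+t\lambda u)$ differs by at most $\sigma$ from a polynomial in $t$ of degree at most $r$. This polynomial is bounded by $4\sigma$ on $[0,1]$, and hence by $O(\sigma)$ at $t=-1$. Therefore

$$0\le G(z^0-\lambda u,y)=F(z^0-\lambda u)+F^\circ(y)+\lambda u^{\mathsf T}v\le O(\sigma)+\lambda u^{\mathsf T}v .$$

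Since $G(w)\le\sigma-u^{\mathsf T}v$, we obtain

$$\frac{G(w)}\sigma=O(1/\lambda)=O(1+\Theta),\qquad\Theta:=\sigma^{-1/r}\min\big\{1,\sqrt{\sigma/\mu}\big\}.$$

It remains to check $\Theta\le Q$ in the three cases of (2.2).

- If $Q=\varepsilon^{-1/(r+1)}$, then $\Theta\le(Q\varepsilon)^{-1/r}=Q$.
- If $Q=Q_\mu$ and $r\le2$, then $\Theta\le\mu^{-1/2}(Q\varepsilon)^{-(2-r)/(2r)}=Q$.
- If $Q=Q_\mu$ and $r\ge2$, then $\Theta\le\sigma^{-1/r}(\sigma/\mu)^{1/r}=Q$. □

The following procedure learns the level sets of $F$ up to a dilation of order $a$. Only their sections of dimension $d-1$ have to be approximated, which explains the exponent $(d-2)/2$.

**Procedure 3.1.** (exploration of a term) Measure $w^0$. Then carry out the following steps for every level $s\in\{\varepsilon/2,\varepsilon,2\varepsilon,\dots\}$ with $\eta/3\le s\le50$.

(a) Compute $1$-nets $\mathcal Z$ of $F$ and $\mathcal Y$ of $F^\circ$ at level $s$. Skip the level if $\mathcal Y=\emptyset$.

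(b) Choose $v_1,\dots,v_d\in\mathcal Y-y^0$ with maximal $|\det(v_1,\dots,v_d)|$, and put

$$\Pi(z):=\frac1s\big(v_i^{\mathsf T}(z-z^0)\big)_{i=1}^d,\qquad\Gamma:=3\max_{z\in\mathcal Z}\|\Pi(z)\|_\infty .$$

(c) For every $\rho\in\{1,2,4,\dots\}$ with $\rho\le\Gamma/a$ and every facet $\Phi$ of $[-\rho,\rho]^d$, consider the sphere of radius $2\sqrt d\rho$ about the center of $\Phi$, within the hyperplane of $\Phi$. Choose $O(\rho^{(d-2)/2})$ points $e$ on it such that every point of the sphere is within distance $\sqrt\rho$ of one of them.

(d) If $\{z\in\mathbb B:\Pi(z)\in\Phi\}$ is nonempty, compute for each $e$ an evaluated point $z_e$ that minimizes

$$\|\Pi(z)-e\|+\frac{4\sqrt d\rho}s\max\{F(z)-s,0\}$$

over this set with error at most $1$.

**Proposition 3.2.** *For a regular state, Procedure 3.1 makes $\tilde O\big((1+Q/a)^{(d-2)/2}\big)$ evaluations in $\tilde O(1)$ mini-batches. At all later times,*

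$$\underline S_0\ge0\quad\text{and}\quad\underline G+A\underline S_0\ge0\quad\text{on }W.\tag{3.3}$$

*Proof.* For $z\in\mathcal Z$ and $y\in\mathcal Y$ we have $S_0(z,y)\le7s$. By (3.2) and Proposition 3.1, $|u^{\mathsf T}v|\le4s+7Rs$. Hence $\Gamma\le33R$. The minimizations in (d) can run simultaneously, so the cost is as stated.

By (2.4) and (2.5), $\min\underline S_0=c^0-\overline\Psi(w^0)\ge\eta/3+3\varepsilon/4$. Since $\overline\Psi(w^0)\le c^0$ and $z^0$ has been evaluated, all relations in (3.2) also hold for the underlined functions.

Fix $w=(z,y)$, and choose the level $s$ with $\underline S_0(w)\le s<2\underline S_0(w)$. Then $\underline F(z)\le s$ and $\underline F^\circ(y)\le s$. By Remark 2.1,

$$z\in\mathcal Z+\operatorname{conv}(\mathcal Z-\mathcal Z),\qquad y\in\mathcal Y+\operatorname{conv}(\mathcal Y-\mathcal Y).$$

The first relation gives $\|\Pi(z)\|_\infty\le\Gamma$. By Cramer's rule, each element of $\mathcal Y-y^0$ has coordinates in $[-1,1]$ in the basis $v_1,\dots,v_d$. So the second relation gives $v=\sum_i\theta_iv_i$ with $\|\theta\|_\infty\le3$, and

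$$(z'-z^0)^{\mathsf T}v=s\,\theta^{\mathsf T}\Pi(z')\quad\text{for all }z'.\tag{3.4}$$

We claim that $u^{\mathsf T}v\le12das$. If $\|\Pi(z)\|_\infty<a$, this follows from (3.4). Otherwise $\|\Pi(z)\|_\infty=\lambda\rho$ for some $\lambda\in[a,2a)$ and some $\rho$ from step (c). The point $z':=z^0+u/\lambda$ satisfies $\underline F(z')\le s$, and $\Pi(z')$ lies in a facet $\Phi$ of $[-\rho,\rho]^d$. We have $\|\Pi(z')-e\|\le3\sqrt d\rho$ for the points $e$ of this facet. Remark 2.1, applied to step (d), therefore yields

$$F(z_e)\le2s,\qquad\|\Pi(z_e)-e\|\le\|\Pi(z')-e\|+1.\tag{3.5}$$

Let $\zeta$ be the distance from $\Pi(z')$ to the convex hull of the points $\Pi(z_e)$. If $\zeta>0$, there is a unit vector $\nu$ parallel to $\Phi$ with $\nu^{\mathsf T}(\Pi(z')-\Pi(z_e))\ge\zeta$ for all $e$. The ray $\Pi(z')+t\nu$ meets the sphere at some $t\ge\rho$. Choose $e=\Pi(z')+t\nu+\xi$ with $\|\xi\|\le\sqrt\rho$. Then

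$$\|e-\Pi(z_e)\|\ge t+\nu^{\mathsf T}\xi+\zeta,\qquad\|e-\Pi(z')\|\le t+\nu^{\mathsf T}\xi+\frac{\|\xi\|^2}{2t}.$$

With (3.5) we get $\zeta\le\frac32$.

Each $z_e$ has been evaluated, so Fenchel's inequality for $\overline\phi$ gives $(z_e-z^0)^{\mathsf T}v\le F(z_e)+\underline F^\circ(y)\le3s$. By (3.4),

$$u^{\mathsf T}v=\lambda(z'-z^0)^{\mathsf T}v\le2a\big(3s+\tfrac32\cdot3\sqrt d\,s\big)\le12das,$$

as claimed. Consequently, $\underline G(w)\ge-3s-12das\ge-14das\ge-A\underline S_0(w)$. □

Let a finite set of measured points be given. Let $\mathcal K$ be the set of all pairs $(z,y)$ in which $z$ is the first component of one of these points and $y$ is the second component of one of them. After the exploration, we use the convex *model*

$$H(w):=\max\Big\{\max_{w'\in W}\big([w,w']-\underline\Psi(w')-A\underline S_0(w')\big),\ \max_{w'\in\mathcal K}\Big([w,w']-\overline\Psi(w')+\sqrt{\varepsilon\overline G(w')}+\varepsilon\Big)\Big\}.\tag{3.6}$$

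Its first part limits the damage caused by one step. The square root in its second part restores the last condition in (3.1). By (2.4) and (3.3), $H\le5$.

For $x\in X$ and $y=(y_1,\dots,y_p)\in\mathbb B^p$, put $w_k:=(U_kx,y_k)$ and

$$D(x,y):=h(x)+\max_{x'\in X}\Big(-h(x')-\frac1p\sum_ky_k^{\mathsf T}U_kx'\Big).$$

This function is known, convex, and continuous. Fenchel's inequality and the choice $x'=x$ give, respectively,

$$f(x)-\min_Xf\le D(x,y)+\frac1p\sum_k\Psi_k(w_k),\qquad D(x,y)\ge-\frac1p\sum_ky_k^{\mathsf T}U_kx.\tag{3.7}$$

Although $H_k$ may exceed $\Psi_k$, the duality gap formed with the models has a small minimum.

**Proposition 3.3.** *If (3.3) holds for every term, then*

$$\min_{(x,y)\in X\times\mathbb B^p}\Big(D(x,y)+\frac1p\sum_kH_k(w_k)\Big)\le d\varepsilon.\tag{3.8}$$

*Proof.* Let $w\mapsto[w,\hat w]-\hat c$ be a finite convex combination of the affine functions in (3.6), with $\hat w=(\hat z,\hat y)$. We first show

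$$\hat c-\hat z^{\mathsf T}\hat y\ge-d\varepsilon.\tag{3.9}$$

Since $\underline\Psi+A\underline S_0$ is convex, we may assume that the first family contributes a single point $(z_0,y_0)$, with weight $\pi_0$. Let the other points be $(z_i,y_i)\in\mathcal K$, with weights $\pi_i$ for $i\ge1$. Put

$$\alpha_0:=\underline\phi(z_0),\quad\beta_0:=(\overline\phi)^\circ(y_0),\quad\alpha_i:=\overline\phi(z_i),\quad\beta_i:=(\underline\phi)^\circ(y_i)\quad(i\ge1).$$

The matrix $M_{ij}:=\alpha_i+\beta_j-z_i^{\mathsf T}y_j$ has rank at most $d+2$. By Fenchel's inequality, all its entries are nonnegative except possibly $M_{00}=\underline G(z_0,y_0)$. With $\xi:=\sum_{i\ge1}\pi_i\sqrt{M_{ii}}$ we have

$$\hat c-\hat z^{\mathsf T}\hat y\ge\sum_{i,j\ge0}\pi_i\pi_jM_{ij}+\pi_0A\underline S_0(z_0,y_0)-\sqrt\varepsilon\,\xi-\varepsilon .$$

By (3.3), $\pi_0^2M_{00}+\pi_0A\underline S_0(z_0,y_0)\ge0$. Lemma 2.3, applied to $(\pi_i\pi_jM_{ij})_{i,j\ge1}$, bounds the right side from below by

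$$\frac{\xi^2}{d+2}-\sqrt\varepsilon\,\xi-\varepsilon\ge-\frac{d+6}4\varepsilon\ge-d\varepsilon .$$

This proves (3.9).

Now fix such a combination $(\hat w_k,\hat c_k)$ for every term. Let $(x,y)$ be a saddle point of $h(x)+\frac1p\sum_ky_k^{\mathsf T}(U_kx-\hat z_k)$, minimal in $x\in X$ and maximal in $y\in\mathbb B^p$. Minimality gives $D(x,y)=-\frac1p\sum_ky_k^{\mathsf T}U_kx$. Therefore

$$D(x,y)+\frac1p\sum_k\big([w_k,\hat w_k]-\hat c_k\big)=\frac1p\sum_k\Big(\hat z_k^{\mathsf T}\hat y_k-\hat c_k-(y_k-\hat y_k)^{\mathsf T}(U_kx-\hat z_k)\Big)\le d\varepsilon,$$

by (3.9) and maximality.

The left side is continuous and convex in $(x,y)$ on a compact convex set, and it is affine in the combinations. By Sion's minimax theorem [21], we may exchange the minimum over $(x,y)$ and the supremum over the combinations. This gives (3.8). □

Each inner step $j$ of the algorithm solves the problem in (3.8). For a fixed term, this produces a point $w^j$ and the value $c^j:=H(w^j)$. We define

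$$g_j(w):=c^j+\Psi(w)-[w^j,w],\qquad S_j:=S_0+\frac1J(g_1+\dots+g_j).$$

Thus $S_j$ equals $(1+j/J)\Psi$ plus a known affine function.

To *refresh* the term before step $j$, compute a $\delta$-net $\mathcal N_s$ of $S_{j-1}$ at every level $s=\frac\varepsilon2(1+\delta)^l\le40$, where $l=0,1,\dots$. Then measure all net points and form $\mathcal K$ from them. A refresh costs $\tilde O(1)$ evaluations. The term *passes the test* after step $j$ if

$$\overline S_j\le4s\ \text{ on }\mathcal N_s\quad\text{for all its current nets.}\tag{3.10}$$

**Algorithm 3.1.** (mini-batch method with parameter $a$)

```
 1  Input: X, h, U_1,...,U_p, accuracy ε, parameter a.
 2  evaluate every term at 0
 3  x⁰ := a minimizer of h on X;  y⁰_k := 0,  c⁰_k := 20 for all k
 4  for i = 1,...,⌈4 ln(20/ε)⌉ do
 5      explore every term k at its state ((U_k x⁰, y⁰_k), c⁰_k)
 6      for j = 1,...,J do
 7          refresh all terms if j = 1, and otherwise
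                those that failed the test after step j−1
 8          (xʲ, yʲ) := a minimizer in (3.8)
 9          cʲ_k := H_k(U_k xʲ, yʲ_k) for all k
10          apply the test (3.10) to every term
11      end for
12      (x⁰, y⁰, c⁰) := ½(x⁰, y⁰, c⁰) + (1/(2J)) Σ_{j=1..J} (xʲ, yʲ, cʲ)
13      c⁰_k := c⁰_k + ½(c⁰_k − (y⁰_k)ᵀ U_k x⁰) + 2ε for all k
14  end for
15  Output: x⁰.
```

**Remark 3.1.** (comments on Algorithm 3.1)

(a) Evaluations occur only in lines 2, 5, and 7. In each of these lines, all terms concerned are treated simultaneously.

(b) The algorithm does not need to know $r$ or $\mu$.

(c) Line 8 is a convex program involving all variables. We make no claim about its arithmetic cost.

## 4. CONVERGENCE RESULTS

### 4.1. The Inner Loop for a Fixed Term.

By (2.5) and (3.6), every inner step satisfies

$$g_j\ge-AS_0\ \text{ on }W,\qquad g_j\ge\sqrt{\varepsilon G}\ \text{ on }\mathcal K,\qquad g_j\le10\ \text{ on }W.\tag{4.1}$$

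The first inequality allows a loss of $\delta S_0$ in each of the $J$ steps. The next theorem shows that these losses do not accumulate.

**Theorem 4.1.** *Let the state of a term be regular at the beginning of an outer iteration. Then the term is refreshed at most $\Lambda$ times in this iteration, and*

$$S_J\ge\tfrac12S_0,\qquad\sqrt{\varepsilon G}\le50\Lambda S_J\quad\text{on }W.$$

*Proof.* The refreshes divide the inner steps into *stages*. Consider a stage whose nets belong to $\tilde S:=S_{j_0}$, and suppose that $\tilde S\ge S_0/2$. All $S_j$ are at most $35$. So for each $w\in W$ there is a level $s$ with

$$\tilde S(w)\le s\le(1+\delta)\tilde S(w).\tag{4.2}$$

*Step 1: the loss in one stage.* Let the test be passed after a step $j$ of the stage. Then $\chi:=S_j-\tilde S$ has the form $\alpha\tilde S+\ell$ with $\alpha\in[0,1]$ and $\ell$ affine. On $\mathcal N_s$ we have $0\le\chi\le4s$ by (4.1) and (3.10), and hence $-2s\le\ell\le4s$.

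For $w$ and $s$ as in (4.2), choose $w'\in\mathcal N_s$ with $w-w'\in\delta\operatorname{conv}(\mathcal N_s-\mathcal N_s)$. Then

$$\chi(w)=\chi(w')+\alpha\big(\tilde S(w)-\tilde S(w')\big)+\ell(w)-\ell(w')\ge-2\delta s-6\delta s\ge-9\delta\tilde S(w).$$

Only the last step of the stage can fail the test, and by (4.1) it loses at most $\delta S_0\le2\delta\tilde S$. Hence

$$S_j\ge(1-11\delta)\tilde S\quad\text{throughout the stage.}\tag{4.3}$$

Since $(1-11\delta)^\Lambda\ge\frac12$, induction shows that the hypothesis $\tilde S\ge S_0/2$ and the bound (4.3) hold in each of the first $\Lambda$ stages.

*Step 2: the number of stages.* Let $\mathcal V$ be the space spanned by $\Psi$ and the affine functions on $W$. Its dimension is $m\le2d+2$. For a positive function $S\in\mathcal V$, the set

$$\mathcal O(S):=\{\chi\in\mathcal V:|\chi|\le S\text{ on }W\}$$

is a symmetric convex body in $\mathcal V$.

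Let one of the first $\Lambda$ stages end with a failed test after step $j$. By (2.5), $\overline S_j\le S_j+\varepsilon/2$ on the nets. So some $w'\in\mathcal N_s$ satisfies $S_j(w')>3s\ge2\tilde S(w')$.

Put $\mathcal O':=(1-11\delta)\mathcal O(\tilde S)$ and $\chi:=S_j-(1-11\delta)\tilde S$. Then $\chi\ge0$ by (4.3), and $\chi\notin\mathcal O'$. Moreover, $\mathcal O(S_j)$ contains the sum of $\mathcal O'$ and the segment from $-\chi$ to $\chi$. Every chord of $\mathcal O'$ parallel to this segment is at most as long as the segment. Adding the segment therefore at least doubles each such chord, and

$$\operatorname{vol}\mathcal O(S_j)\ge2(1-11\delta)^m\operatorname{vol}\mathcal O(\tilde S).$$

After $\Lambda$ failed tests, the volume would be at least $2^{\Lambda-m}\operatorname{vol}\mathcal O(S_0)$. But $S_j\le(35/\varepsilon)S_0$, so this would give $\Lambda\le m\log_2(70/\varepsilon)$, contrary to the choice of $\Lambda$. Thus there are at most $\Lambda$ stages. By (4.3), $S_J\ge\tilde S/2$ for each of them, and in particular $S_J\ge S_0/2$.

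*Step 3: the bound for $G$.* Some stage has at least $J/\Lambda\ge2$ steps. In this stage, the test is passed after a step $j$ with $j-j_0\ge J/(2\Lambda)$.

Fix $w$ and $s$ as in (4.2), and let $(z_1,y_1),(z_2,y_2)\in\mathcal N_s$. The function $S_j$ is positive, and it is a function of $z$ plus a function of $y$. Hence

$$S_j(z_1,y_2)\le S_j(z_1,y_2)+S_j(z_2,y_1)=S_j(z_1,y_1)+S_j(z_2,y_2)\le8s .$$

At $(z_1,y_2)\in\mathcal K$, (4.1) also gives $S_j\ge\tilde S+\sqrt{\varepsilon G}/(2\Lambda)$. So at all such pairs both $G$ and $\tilde S$ lie in $[0,K]$, where $K:=256\Lambda^2s^2/\varepsilon\ge128s$.

The function $G-\tilde S/(1+j_0/J)$ is affine in $z$ and in $y$ separately, and its modulus is at most $K$ at these pairs. The point $w$ is an affine combination of $\mathcal N_s$ whose coefficients have absolute sum at most $1+2\delta$. Therefore

$$G(w)\le s+(1+2\delta)^2K\le2K\le625\Lambda^2\tilde S(w)^2/\varepsilon .$$

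Since $\tilde S\le2S_J$, the proof is complete. □

### 4.2. The Outer Loop.

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $0<\varepsilon\le\frac14$ and $a\in\mathbb N$. Then Algorithm 3.1 attains accuracy $9d\varepsilon$. It uses $\tilde O(a)$ mini-batches and evaluates each term $\tilde O\big((1+Q/a)^{(d-2)/2}\big)$ times.*

*Proof.* The initial states are regular, because $\eta=20$ and $S_0\ge17$. Suppose that all states are regular at the beginning of an outer iteration, and consider one term.

Let $\hat c$ and $\hat\eta$ be its number and gap after line 12. Its slack function is then $S_J/2>0$, which implies $\hat\eta\ge0$. After line 13, the gap is $\frac32\hat\eta+2\varepsilon$ and the slack function is $\frac12S_J+\frac12\hat\eta+2\varepsilon$. Together with Theorem 4.1, this gives the second and third conditions in (3.1). Since $\hat c\le\frac12(20+5)$, the new number $c^0$ is at most $\frac32\hat c+\frac14+2\varepsilon\le20$. So the states remain regular.

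Let $V:=D(x^0,y^0)+\frac1p\sum_kc_k^0$, which initially equals $20$. By convexity of $D$ and Proposition 3.3, its value after line 12 satisfies $\hat V\le\frac12V+\frac d2\varepsilon$. The second inequality in (3.7) gives $\frac1p\sum_k\hat\eta_k\le\hat V$. Thus the value after line 13 is at most

$$\tfrac32\hat V+2\varepsilon\le\tfrac34V+2d\varepsilon .$$

At termination, $V\le\varepsilon+8d\varepsilon$. Since $c_k^0\ge\Psi_k(w_k^0)$, the first inequality in (3.7) gives the accuracy.

Each outer iteration consists of one exploration and $J=\tilde O(a)$ inner steps. Each inner step takes $\tilde O(1)$ mini-batches, and each term is refreshed at most $\Lambda$ times. With Proposition 3.2, this proves both cost bounds. □

Replacing $\varepsilon$ by $\varepsilon/(9d)$ changes $Q$ only by a constant factor. So the same bounds hold for accuracy $\varepsilon$.

**Corollary 4.1.** *Under Assumption 2.1, for every $b\in\mathbb N$, accuracy $\varepsilon$ is attained deterministically with*

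$$\tilde O\Big(1+\frac pb+Q^{1-2/d}\Big(\frac pb\Big)^{2/d}\Big)$$

*mini-batches of size at most $b$.*

*Proof.* Split every mini-batch into pieces of size at most $b$. By Theorem 4.2, this gives $\tilde O\big(a+\frac pb(1+Q/a)^{(d-2)/2}\big)$ pieces. Choose $a:=\lceil Q^{1-2/d}(p/b)^{2/d}\rceil$. □

**Example 4.1.** The test function in [1, Example 5.1] is

$$5\Big(\sum_{l=1}^nx_l\Big)^2+\frac1n\sum_{k=1}^n2\big(e^{x_1^2+x_k^2}-1\big).$$

On a box of fixed side length, it has the form (2.1) with $d=2$ after a rescaling that does not depend on $n$. Hence $\tilde O(1+n/b)$ mini-batches suffice. This remains true if the exponential terms are replaced by arbitrary unknown convex functions of two variables with a fixed Lipschitz constant.

## 5. WORST-CASE EXAMPLES

We now show that Theorem 4.2 cannot be improved beyond logarithmic factors.

**Theorem 5.1.** *Let $d\ge3$, $r\ge1$, $\mu\in[0,\frac14]$, and $0<\varepsilon\le\frac14$. There is a constant $c>0$, depending only on $d$ and $r$, with the following property. If $T\in\mathbb N$ and $E\ge1$ satisfy*

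$$TE^{2/(d-2)}\le cQ,$$

*then every randomized method with at most $T$ mini-batches and at most $E$ epochs attains accuracy $\varepsilon$ with probability at most $\frac14$ on some problem satisfying Assumption 2.1. In this problem $T\le p\le Q^3$, $h=0$, $X$ is a polytope, and the terms act on disjoint blocks of variables. The statement remains true if evaluations return derivatives of all orders.*

*Proof.* We hide a chain of pointers in the terms, in such a way that every approximate solution reveals the end of the chain. Put

$$L:=10T,\qquad N:=\lceil800E\rceil,\qquad M:=\lceil N^{1/(d-2)}\rceil,\qquad\Delta:=\frac1{3M\sqrt d}.$$

Let $q$ be the least prime with $\Delta^2q\ge1440dL$. By Bertrand's postulate, $q=O(TE^{2/(d-2)})$. A constant $c_0\in(0,\frac12]$ depending only on $d$ and $r$ is fixed in Step 1. We take $c$ so small that $q\le c_0Q/4$.

Set $\alpha:=1$ if $r\ge2$, and $\alpha:=(\varepsilon Q^{r+1})^{1/r}$ otherwise. Then (2.2) gives

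$$0<\alpha\le1,\qquad\varepsilon Q^{r+1}\le\alpha^r,\qquad\mu\alpha^2Q^r\le\alpha^r.\tag{5.1}$$

Finally, let $\varrho:=\alpha/q$.

*Step 1: a term that stores $N$ bits.* Choose distinct points $\zeta_{10},\dots,\zeta_{N0}$ in the grid $3\Delta\{0,\dots,M-1\}^{d-2}$, and put $\zeta_{i1}:=\zeta_{i0}+(\Delta,0,\dots,0)$. All these points have norm at most $1$. Points with different first indices have distance at least $2\Delta$. For $\sigma\in\{0,1\}$, define vectors in $\mathbb R^d$ by

$$\xi_{i\sigma}:=\frac\alpha4\big(1,\zeta_{i\sigma},\|\zeta_{i\sigma}\|^2\big),\qquad\lambda_{i\sigma}:=\frac13\big(\Delta^2-\|\zeta_{i\sigma}\|^2,\,2\zeta_{i\sigma},\,-1\big).$$

Then $\|\xi_{i\sigma}\|\le\frac12$, $\|\lambda_{i\sigma}\|\le1$, and

$$\lambda_{i\sigma}^{\mathsf T}\xi_{i'\sigma'}=\frac\alpha{12}\big(\Delta^2-\|\zeta_{i\sigma}-\zeta_{i'\sigma'}\|^2\big)\ge-\frac\alpha3.\tag{5.2}$$

Let $\psi_0(z)$ be the maximum of $\frac12(\lambda_{i\sigma}+\lambda_{i'\sigma'})^{\mathsf T}z$ over all $i\ne i'$ and all $\sigma,\sigma'$. For $\beta\in\{0,1\}^N$, put

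$$\psi_\beta(z):=\max\Big\{0,\ \psi_0(z)-\varrho,\ \max_i\lambda_{i,1-\beta_i}^{\mathsf T}z-3\varrho\Big\}.$$

This function is convex and $1$-Lipschitz. By (5.2), $\psi_0$ and all forms $\lambda_{i,1-\beta_i}$ are nonpositive at $0$ and at every point $\xi_{i'\beta_{i'}}$. So $\psi_\beta$ vanishes within distance $\varrho$ of these points.

Let $\tilde\psi_\beta$ be the convolution of $\psi_\beta$ with a fixed smooth even probability density, scaled to have support in $\frac\varrho2\mathbb B$. Then

$$\tilde\psi_\beta(0)=\tilde\psi_\beta(\xi_{i\beta_i})=0,\qquad\tilde\psi_\beta(z)\ge\max\big\{0,\ \lambda_{i,1-\beta_i}^{\mathsf T}z-3\varrho\big\}\quad\text{for all }i.\tag{5.3}$$

Its derivatives of order $l\ge1$ are $O(\varrho^{1-l})$, so its Hölder constant of order $r$ is $O(\varrho^{1-r})$. For sufficiently small $c_0$, the function

$$\phi_\beta(z):=c_0\varrho^{r-1}\tilde\psi_\beta(z)+\frac\mu2\|z\|^2$$

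therefore satisfies Assumption 2.1.

An evaluation of $\phi_\beta$ reads at most one bit. Indeed, for a given $z$, at most one index $i$ has $\lambda_{i\sigma}^{\mathsf T}z>\psi_0(z)$ for some $\sigma$. For every other index, $\lambda_{i\sigma}^{\mathsf T}z'-3\varrho\le\psi_0(z')-\varrho$ whenever $\|z'-z\|\le\varrho$. Thus $\phi_\beta$ is determined near $z$ by one bit, whose index depends only on $z$.

*Step 2: curves and codes.* Since $N\le q^d$, we can choose $N$ distinct polynomials over $\mathbb F_q$ of degree at most $d$ with constant term zero. A *curve of type $i$* is the $i$-th polynomial plus a constant. The set $\mathcal U$ of curves has $Nq$ elements. Two distinct curves agree at no more than $d$ arguments, and each point of $\mathbb F_q^2$ lies on exactly one curve of each type.

There are sets $\mathcal C_u\subset\{0,1\}^{\mathbb F_q}$ of equal size, indexed by $u\in\mathcal U$, with two properties.

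(i) Words from different sets differ in more than $q/20$ positions.

(ii) Any $q/20$ or fewer positions of a uniformly chosen word of $\mathcal C_u$ are independent and uniform.

To see this, put $k_0:=\lfloor q/2\rfloor$ and $k_1:=\lceil\log_2(Nq)\rceil$. Since $q\ge10^5d^2$, we have $k_1\le q/5$. Label the curves by distinct vectors $\iota(u)\in\mathbb F_2^{k_1}$. Take uniformly random binary matrices $Z_0$ and $Z_1$ with $q$ rows and with $k_0$ and $k_1$ columns, and let $\mathcal C_u:=Z_1\iota(u)+\operatorname{range}Z_0$.

At most $2^{0.29q}$ words have weight at most $q/20$. The probability that $(Z_0\ Z_1)$ maps a nonzero vector to such a word is at most $2^{-0.01q}$. The probability that such a nonzero word is orthogonal to all columns of $Z_0$ is at most $2^{0.29q-k_0}$. Some choice avoids both events, and it has properties (i) and (ii).

*Step 3: the problem.* There are $p:=Lq^2$ blocks of $d$ variables, indexed by $(t,j,e)\in\{1,\dots,L\}\times\mathbb F_q^2$, and $U_k$ selects the block with index $k$. We call $t$ the *layer*. Clearly $T\le p\le q^3\le Q^3$.

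Fix a curve $u_1$. A *route* consists of curves $u'_1=u_1,u'_2,\dots,u'_{L+1}$ and words $\omega'_t\in\mathcal C_{u'_{t+1}}$ for $t\le L$. If $u'_t$ has type $i$, the vector of the route has the entry $\xi_{i,\omega'_t(j)}$ in block $(t,j,u'_t(j))$ for every $j$. All its other blocks are zero. Let $X$ be the convex hull of the vectors of all routes.

The hidden data are chosen at random. Take independent uniform permutations $\pi_1,\dots,\pi_L$ of $\mathcal U$, and then independent uniform words $\omega_{t,u}\in\mathcal C_{\pi_t(u)}$. The term of block $(t,j,e)$ is $\phi_\beta$ with $\beta_i:=\omega_{t,u}(j)$, where $u$ is the curve of type $i$ with $u(j)=e$.

The *true route* has the curves $u_{t+1}:=\pi_t(u_t)$ and the words $\omega_t:=\omega_{t,u_t}$. Its vector has $Lq$ nonzero blocks, so (5.3) gives

$$\min_Xf\le\mu\alpha^2/q.\tag{5.4}$$

*Step 4: a solution reveals $u_{L+1}$.* Let $i_t$ be the type of $u_t$, and consider the linear function

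$$\Sigma(x):=\sum_{t=1}^L\sum_{j\in\mathbb F_q}\lambda_{i_t,1-\omega_t(j)}^{\mathsf T}\,x_{(t,j,u_t(j))}.$$

We evaluate it at the vector of a route by means of (5.2).

- A layer with $u'_t\ne u_t$ has at most $d$ nonzero summands and contributes at least $-\alpha d/3$.
- A layer with $u'_t=u_t$ contributes $\alpha\Delta^2/12$ times the Hamming distance between $\omega'_t$ and $\omega_t$.

A route with $u'_{L+1}\ne u_{L+1}$ has a layer with $u'_t=u_t$ and $u'_{t+1}\ne u_{t+1}$. By (i), this layer contributes at least $\alpha\Delta^2q/240\ge6\alpha dL$.

For every $x\in X$, fix a representation as a mixture of routes, independently of the hidden data. Suppose that the routes with a wrong last curve have total weight at least $\frac12$. Then $\Sigma(x)\ge3\alpha dL-\alpha dL/3\ge4\alpha L$. By (5.3),

$$f(x)\ge\frac{c_0\varrho^{r-1}}p\big(\Sigma(x)-3\varrho Lq\big)\ge\frac{c_0\alpha^r}{q^{r+1}}.$$

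By (5.1) and $q\le c_0Q/4$, the right side is at least $4\max\{\varepsilon,\mu\alpha^2/q\}$. In view of (5.4), $x$ does not have accuracy $\varepsilon$. So in every point of accuracy $\varepsilon$, the routes ending in $u_{L+1}$ have weight greater than $\frac12$. Such a point determines $u_{L+1}$.

*Step 5: the method cannot find $u_{L+1}$.* Fix the random choices of the method. By Step 1, we may regard each evaluation as a request for one bit of one word $\omega_{t,u}$.

Call a pair $(t,u)$ *open* once more than $q/20$ of its bits have been requested. If this holds for more than half of the pairs in a layer, declare the whole layer open. The total number of open pairs is at most

$$2\cdot20Ep/q=40ELq.\tag{5.5}$$

We give the method additional information. After it has chosen a mini-batch, we reveal the words of all newly open pairs, one at a time. Each word determines the value $\pi_t(u)$. We treat the layers in the order $L,\dots,1$, and afterwards we answer the remaining requests.

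At any moment, at most $q/20$ bits of each unrevealed word are known. By (ii), the likelihood of these bits does not depend on the permutations. Conditionally on all information given so far, the permutations are therefore independent and uniform subject to their revealed values.

Let the *front* $\tau$ be the first layer in which $(\tau,u_\tau)$ is unrevealed, or $L+1$ if there is none. This pair is known from the revealed values. When it becomes open, we reveal it first within its layer. Because of the order of the layers, the front advances at most once per mini-batch.

Just before an advance, at most half of layer $\tau$ is revealed. So $u_{\tau+1}$ is uniform on the set $Y$ of curves without a revealed preimage under $\pi_\tau$, and $|Y|\ge Nq/2$. For $v\in Y$, follow revealed values from $(\tau+1,v)$ as far as possible, and let $\mathcal R(v)$ be the set of revealed pairs encountered. This set is empty if $\tau=L$. The front advances by $1+|\mathcal R(u_{\tau+1})|$, which has conditional expectation at most

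$$1+\frac2{Nq}\sum_{v\in Y}|\mathcal R(v)|.$$

The sets $\mathcal R(v)$, taken over all $v$ and all advances, are pairwise disjoint. For a single advance, this holds because the $\pi_t$ are injective. Suppose that a chain from a later advance met a chain from an earlier one. Tracing both backwards, injectivity would show that the first pair of the later chain has a predecessor on the earlier chain. That predecessor was already revealed, contrary to the definition of $Y$.

By (5.5), the expected total advance is at most $T+80EL/N\le L/5$. Hence the front reaches $L+1$ with probability at most $\frac15$.

If it stops at $\tau\le L$, then at most half of layer $\tau$ is revealed. Even given $\pi_{\tau+1},\dots,\pi_L$, the curve $u_{L+1}$ is then uniform on at least $Nq/2$ values. So the method finds $u_{L+1}$ with probability at most $\frac15+\frac2{Nq}\le\frac14$.

This bound persists after averaging over the random choices of the method. By Step 4, some choice of the hidden data then has the asserted property. □

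Theorems 4.2 and 5.1 combine to give the main result. A method is called *successful* if it attains accuracy $\varepsilon$ with probability at least $\frac12$ on every problem satisfying Assumption 2.1, for all $n$ and $p$.

**Corollary 5.1.** *Fix $d\ge3$ and $r\ge1$, and let $\mu\in[0,\frac14]$ and $0<\varepsilon\le\frac14$.*

(a) *Let $T\in\mathbb N$ and $E\ge1$. A successful method with $T$ mini-batches and $E$ epochs can exist only if $TE^{2/(d-2)}>cQ$. If $TE^{2/(d-2)}\ge Q$, there is a successful deterministic method with $\tilde O(T)$ mini-batches and $\tilde O(E)$ epochs.*

(b) *Let $\gamma\ge1/Q$. The least number of mini-batches of size at most $\lceil\gamma p\rceil$ used by a successful method is $1+Q^{1-2/d}\gamma^{-2/d}$, up to constants and powers of $\log(1/\varepsilon)$.*

*Proof.* Part (a) follows from Theorem 5.1 and from Theorem 4.2 with $a:=T$.

The upper bound in (b) follows from Corollary 4.1, since $1/\gamma\le Q^{1-2/d}\gamma^{-2/d}$. For $p\ge T$, the $T$ mini-batches amount to at most $\gamma T+1$ epochs. So Theorem 5.1 gives $T(\gamma T+1)^{2/(d-2)}>cQ$. Hence $T$ is at least a constant multiple of $\min\{Q,Q^{1-2/d}\gamma^{-2/d}\}=Q^{1-2/d}\gamma^{-2/d}$. □

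## CONCLUSION

For convex Lipschitz terms of fixed dimension with a known convex coupling, the trade-off between mini-batches and epochs is determined up to logarithmic factors, uniformly in the problem size. Smoothness and strong convexity affect only the number $Q$, and the dimension of the terms alone determines the shape of the curve.

These results concern evaluations. The constants and the powers of the logarithm grow with $d$, every inner step solves a large convex program, and no numerical tests have been made. The worst-case examples use polytopes with exponentially many vertices and up to $Q^3$ terms. We have not determined the optimal trade-off for a prescribed smaller number of terms. We also leave open whether it can be approached with the inexpensive componentwise arithmetic of [1].
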